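# Warping each time series only once: sharp exponents for penalized dynamic time warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-sided mean kernel is positive definite because each series is dilated on its own, with shared randomness, before any comparison is made. We determine how closely such a rule can follow dynamic time warping when it may read the series. Consider series of length at most $n$ with values in the unit ball of a separable Hilbert space, and a penalty $\lambda\in[1/n,n]$ per warping step. For the Euclidean cost, the best worst-case ratio of expected cost to optimal cost is $(n/\lambda)^{1/4}n^{o(1)}$. For $\ell_p$ costs with $1\le p\le2$ it is $\max\{(n/\lambda)^{(p-1)/p^2},\lambda^{-1/p}\}\,n^{o(1)}$. The lower bounds already hold for real values. Our rule yields an infinitely divisible radial basis kernel whose negative logarithm approximates penalized dynamic time warping within the same factor.

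## 1 Introduction

A kernel machine represents each observation by a vector that does not depend on what it will be compared with. Dynamic time warping (DTW) [2] does the opposite, since it chooses a new alignment for every pair. This paper measures what is lost when each series must be warped once and for all.

Our series take values in the closed unit ball $\mathcal X$ of a nonzero separable real Hilbert space $\mathcal H$. This covers bounded real or vector data, and structured data described by a normalized base kernel with a separable feature space. We write $\mathcal X^{\le n}$ for the nonempty series of length at most $n$. A *dilatation* lengthens a series by repeating some of its elements. Two series dilated to a common length are aligned by reading them side by side.

The global alignment kernel [3] sums the scores of all alignments, and is positive definite (p.d.) under a condition on the base kernel. Chrysanthos et al. [1] take a geometric mean over one-sided alignments instead. Their proof shows that these alignments all arise from one random dilatation per series. That dilatation depends only on the length, so two series of equal length are never warped against each other. It is natural to let it depend on the values too, as alignment networks do in practice [6].

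The closest guarantees concern discrete strings with unit costs. Chakraborty, Goldenberg and Koucký [7] dilate each string separately and turn edit distance $k$ into Hamming distance $O(k^2)$ with constant probability. Charikar et al. [8] obtain alignments with expected distortion $O(\log n)$ for strings without repeated symbols. Ostrovsky and Rabani [9] embed edit distance into $\ell_1$ with subpolynomial distortion, but produce no alignment.

Real-valued series raise a further difficulty, because every sample may be slightly perturbed. We show that resisting this noise conflicts with following warps, and we find the exact exponent of the conflict. To our knowledge neither bound was known.

## 2 Warping rules and their kernels

### 2.1 Practical case: real values with Euclidean cost

Let $x,y$ have values in $[-1,1]$. A *warping path* $\pi$ runs from the cell $(1,1)$ to the cell $(|x|,|y|)$ by steps $(1,1)$, $(1,0)$ and $(0,1)$. Let $\operatorname{nd}(\pi)$ count its non-diagonal steps. Penalized DTW, also called amerced DTW [5], is

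$$W(x,y)=\min_\pi\Big(\sum_{(i,j)\in\pi}(x_i-y_j)^2+\lambda\operatorname{nd}(\pi)\Big)^{1/2}.$$

A dilatation that ignores the values can lose a factor of order $(n/\lambda)^{1/2}$ against $W$ (Section 4). For $1/n\le\lambda\le n$, we shall see that reading the values reduces this factor to its square root and no further, up to $n^{o(1)}$.

### 2.2 Abstract case: Hilbert values and $\ell_p$ costs

**Definition 1** For $1\le p\le2$ and $\lambda\ge0$, the *cost* of a warping path $\pi$ on $(x,y)$ is

$$\Big(\sum_{(i,j)\in\pi}\|x_i-y_j\|^p+\lambda\operatorname{nd}(\pi)\Big)^{1/p}.$$

The least cost is denoted by $W(x,y)$.

We encode a dilatation of $x$ to length $N$ by a nondecreasing surjection $\tau:\{1,\dots,N\}\to\{1,\dots,|x|\}$, and call $1,\dots,N$ *slots*. Two dilatations $\tau,\tau'$ *induce* the warping path $\{(\tau(s),\tau'(s))\}$, in which each cell is counted once.

**Definition 2** A *warping rule* consists of an integer $N$ and a random dilatation $\tau_x$ to length $N$ for each $x\in\mathcal X^{\le n}$, jointly measurable in $x$ and the random seed. Let $\operatorname{cost}(x,y)$ be the cost of the path induced by $\tau_x,\tau_y$. The *distortion* of the rule is the least $D$ such that

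$$\mathbb E\operatorname{cost}(x,y)\le D\,W(x,y)\qquad\text{for all }x,y.$$

Throughout, $n\ge32$, $\log$ is in base 2, and $\ell=\sqrt{\log n\log\log n}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Theorem 1** *Let $1\le p\le2$ and $1/n\le\lambda\le n$, and put*

$$G=\max\big\{(n/\lambda)^{(p-1)/p^2},\ \lambda^{-1/p}\big\}.$$

1. *Some warping rule with $N=n^{1+o(1)}$ has distortion at most $D=2^{C\ell}G$.*
2. *Every warping rule, whatever its $N$, has distortion at least $cG/\log n$, even on series with values in $[0,1]$.*
3. *For every $\gamma>0$, the rule of Property 1 yields a p.d., infinitely divisible, radial basis kernel $k^*$ on $\mathcal X^{\le n}$ with $e^{-\gamma DW}\le k^*\le e^{-\gamma W}$.*

As in [1, 4], a radial basis kernel has values in $[0,1]$ and equals 1 exactly on the diagonal. A positive kernel is infinitely divisible if all its positive powers are p.d.

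## 3 Demonstration of the main theorem

### 3.1 Principle

We first treat the edit distance in which substitutions cost $\|a-b\|$ and insertions cost an arbitrary $\kappa\ge1$. We align all series within a factor $2^{C\ell}$ of this distance, uniformly in $\kappa$. A large $\kappa$ makes the rule reluctant to react to noise, but makes it follow warps less closely. Balancing the two effects gives $G$.

The alignment is built in phases, each of which improves an approximate placement of the series. A phase divides the error by about $K$. It adds a term proportional to $K$ to the sensitivity, but multiplies the sensitivity already present by only a power of $\log n$. A few phases with a large $K$ therefore suffice.

For the lower bound we deform many blocks of a series independently. The rule must switch dilatations along walls in the parameter cube, and we estimate the area of these walls.

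### 3.2 Formal definition of layouts

Fix $\kappa\ge1$. Give $B=\mathbb R\times\mathcal H$ the norm $\|(t,a)\|=\max(|t|,\|a\|)$, and represent $a\in\mathcal X$ by the *letter* $(1,a/\kappa)$, which has norm 1. A *word* is a finite, possibly empty, sequence of letters. A *factor* is a contiguous subword.

Let $d$ be the edit distance in which insertions and deletions cost 1 and a substitution costs the distance in $B$. It is subadditive under concatenation. A cheapest sequence of edits can be ordered as deletions, substitutions, insertions, so it never exceeds the longer length. Lipschitz bounds for $d$ may therefore be checked on single edits.

For $u\in B^N$ put $\|u\|=\sum_s\|u_s\|$. We use the same notation for the difference of two words of equal length. A *layout* of a word is an array obtained from it by inserting zeros.

**Proposition 1** *There are $N=n^{1+o(1)}$ and a random map $A$, sending each word of length at most $n$ to one of its layouts in $B^N$, such that*

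$$\mathbb E\|A(x)-A(y)\|\le D_1\,d(x,y),\qquad D_1=2^{C\ell}.$$

*Neither $N$ nor $D_1$ depends on $\kappa$ or $\mathcal H$.*

All the random maps constructed below are jointly measurable.

**Samplers.** We use correlated sampling [12]. Attach independent standard exponential variables $E_o$ to the points of a countable set. For a finitely supported law $P$, put $S(P)=\arg\min_oE_o/P(o)$. Then $S(P)$ has law $P$. The event $S(P)=S(P')=o$ has probability at least $\min(P(o),P'(o))/\sum\max(P,P')$, so

$$\Pr[S(P)\ne S(P')]\le\|P-P'\|_1.\tag{1}$$

**Hashing.** The next lemma adapts the argument of Ostrovsky and Rabani [9] to our letters. Koucký and Saks [11] used such fingerprints in a decomposition tree to sketch edit distance.

**Lemma 1** *There is $D_0=2^{C\ell}$ such that, for each $\rho>0$, some random map $h_\rho$ from words of length at most $n$ to a countable set satisfies:*

*(i) $\Pr[h_\rho(w)\ne h_\rho(w')]\le D_0\,d(w,w')/\rho$;*

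*(ii) for every $x$, the largest distance between two factors of $x$ with equal hash has expectation at most $\rho$.*

*Proof.* Call $\delta$ *hashable* if $\delta(w,w')$ is a constant multiple of $\Pr[g(w)\ne g(w')]$ for a random map $g$ into a countable set. Such functions are pseudometrics, and their sums are hashable. Concatenating a Poisson number of independent copies of $g$ gives a map with collision probability $e^{-\theta\delta}$, for any $\theta>0$.

Let $b=\lceil2^\ell\rceil$. For $m=1,b,b^2,\dots$, until $m\ge n$, we construct a hashable $\delta_m$ on words of length at most $m$ with $d\le\delta_m\le\alpha_md$.

For $m=1$, give the empty word its own value and hash the letter $(1,a)$ to $\lfloor\langle g,a\rangle+U\rfloor$, as in [16]. Here $g$ has independent standard Gaussian coordinates and $U$ is uniform on $[0,1]$. Letters at distance $r\le2$ are separated with probability between $r/4$ and $r$, so we can take $\alpha_1=4$.

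Now let $|x|\le bm$, and let $x[i]$ be the factor at positions $i+1,\dots,i+m$, truncated at the end of $x$. For each power of two $s\le m$, let $g_s$ have collision probability $e^{-L\delta_m/s}$, where $L=\ln(2m^2)$. Given $g_s$, let $P_{j,s}(x)$ be the law of $g_s(x[jm+i])$ for $i$ uniform in $\{0,\dots,s-1\}$. Define

$$\delta_{bm}(x,y)=20\sum_{j=0}^{b-1}\sum_s s\Pr\big[S(P_{j,s}(x))\ne S(P_{j,s}(y))\big].$$

For the lower bound, put $r_j=d(x[jm],y[jm])\le2m$. If $r_j<5$, the term $s=1$ is at least $1-2^{-r_j}\ge r_j/6$. Otherwise choose $r_j/10<s\le r_j/5$. Shifting a window by $i$ changes it by at most $2i$, so each of the $s$ windows of $x$ is at distance at least $s$ from each of those of $y$. With probability at least $1/2$ none of these pairs collides, and the term is at least $s/2\ge r_j/20$. Hence $\delta_{bm}\ge\sum_jr_j\ge d$.

For the upper bound, consider one edit of cost $r$. Every window changes by at most $2r$. For the at most two $j$ such that the edit lies in $(jm,(j+2)m]$, Equation 1 bounds each term by $4L\alpha_mr$. For any other $j$, the two lists of windows are equal, or are shifted by one after an insertion or deletion. Each term is then at most $2r$. Thus $\alpha_{bm}\le C\alpha_m\log^2n+Cb\log n$. After at most $\lceil\log n/\ell\rceil$ steps we have a hashable $\delta$ with $d\le\delta\le2^{C\ell}d$.

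Finally, let $h_\rho$ have collision probability $e^{-\theta\delta}$ with $\theta=(1+4\ln(n+1))/\rho$. This gives (i). The expectation in (ii) is at most $\int_0^\infty\min\{1,(n+1)^4e^{-\theta r}\}\,dr=\rho$. ∎

### 3.3 Developments: constructing the layouts

**The splitting process.** Let $N=2^H\ge n$. A *reference* is an array $u\in B^N$ with all $\|u_s\|\le n$. Let $\operatorname{err}(u,x)$ be its distance to the set of layouts of $x$.

View the slots as the leaves of a complete binary tree. A node $v$ has children $v0,v1$, and $\|u\|_v$ is the sum of $\|u_s\|$ over its leaves. Fix $K\in\{4,5,\dots\}\cup\{\infty\}$ and write $\Sigma w\in B$ for the sum of the letters of $w$. Define

$$F_v(w)=\min\sum_{s\text{ leaf of }v}\Big(\|u_s-\Sigma w_s\|+K(|w_s|-1)_+\Big),$$

where the minimum is over factorizations of $w$ into consecutive, possibly empty, words $w_s$, and $\infty\cdot0=0$. Then

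$$F_v(w)=\min_{w=w_0w_1}\big(F_{v0}(w_0)+F_{v1}(w_1)\big).$$

A change of reference alters $F_v$ by at most $\|u-u'\|_v$. A substitution alters it by at most its cost, and an insertion or deletion by at most $K+1$. At the root, $F:=F_{\rm root}(x)\le\operatorname{err}(u,x)$.

The process gives each node a factor $w_v$ of $x$ and a rational *scale* $\sigma_v\ge r_v:=F_v(w_v)$. The root receives $x$ and

$$\sigma=2^{\lceil\log(F+1)+U\rceil}\in[F+1,\,4(F+1)],$$

with $U$ uniform on $[0,1]$. Suppose two inputs share $U$ and $F\le F'$. Their root scales differ with probability at most $2(F'-F)/(F'+1)$, so

$$\mathbb E\big[(\sigma+\sigma')1_{\sigma\ne\sigma'}\big]\le16|F-F'|.\tag{2}$$

At an internal node put $\varepsilon=\sigma_v/H^2$, $M=N^3$ and $\Lambda=6M$. A *cut* $k\in\{-M,\dots,|w_v|+M\}$ splits $w_v=w_0w_1$ after position $\min(\max(k,0),|w_v|)$. Let

$$\phi(k)=F_{v0}(w_0)+F_{v1}(w_1)-r_v,\qquad b(k)=\Lambda^{-\phi(k)/\varepsilon},\qquad a(k)=(b(k)-1/\Lambda)_+.$$

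Choose $k$ with probability proportional to $a(k)$. This is a truncated exponential mechanism [13]; see [14] for the use of that mechanism in stabilizing dynamic programs. The children receive $w_0,w_1$ and the scales

$$\sigma_{vi}=\sigma_v/2+\varepsilon\lceil r_{vi}/\varepsilon+U_i\rceil,$$

where the $U_i$ are fresh uniform variables.

We always have $r_{v0}+r_{v1}\le r_v+\varepsilon$ and $\sigma_{vi}\le\sigma_v/2+r_{vi}+2\varepsilon$. Since $H\ge5$, the total of $\sigma+Hr$ grows by a factor at most $1+2/H$ per level. Hence, on every level of descendants $v'$ of $v$,

$$\sum\sigma_{v'}\le9H\sigma_v,\qquad\sum r_{v'}\le9\sigma_v.\tag{3}$$

The root scale is at most $5N^2$, so $\varepsilon\le M$ at every node.

**Lemma 2** *Suppose two processes, with references $u,u'$, reach an internal node $v$ with the same scale $\sigma$ and with words $w,w'$. Their next steps can be coupled so that, outside an event of probability at most $CH^3\Delta/\sigma$, the children's scales agree and the following holds.*

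*(a) If $|w|=|w'|$, the cuts agree. Here $\Delta=\|u-u'\|_v+\|w-w'\|$.*

*(b) If $K<\infty$, $u=u'$ and $w'$ is $w$ with one insertion, then one child receives equal words and the other receives words differing by that insertion. Here $\Delta=K+1$.*

*Proof.* Put $\eta=2\Delta\ln\Lambda/\varepsilon\le CH^3\Delta/\sigma$. We may assume $\eta\le1$. There are at most $3M$ cuts and $\max b=1$, so $\sum b\le2\sum a$. The same holds for the second process.

In case (a), pair equal cuts. When $K=\infty$, the same cuts have infinite $\phi$ in both processes, and we discard them. In case (b), if the insertion follows position $j$, pair $k$ with $k$ for $k\le j$ and with $k+1$ for $k>j$.

The values of $\phi$ at paired cuts differ by at most $2\Delta$. The paired weights therefore differ in total by at most $(e^\eta-1)\sum b'\le4\eta\sum a'$.

In case (b), the cut $j+1$ of $w'$ is unpaired. Consecutive values of $\phi'$ differ by at most $2\Delta$. So the cuts $j+1,\dots,j+1+\lfloor1/\eta\rfloor$, which exist because $1/\eta\le\varepsilon\le M$, all have $b'\ge b'(j+1)/e$. It follows that $a'(j+1)\le2e\eta\sum a'$.

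Paired cuts can thus be drawn with probability at least $1-C\eta$. With common $U_0,U_1$, the scales then disagree with probability at most $\Delta/\varepsilon$. ∎

Case (a) already lets us turn a good reference into a true layout.

**Lemma 3** *There is a random layout $Z(u,x)$ of $x$ such that $\|Z(u,x)-u\|\le36(\operatorname{err}(u,x)+1)$ and, whenever $|x|=|x'|$,*

$$\mathbb E\|Z(u,x)-Z(u',x')\|\le CH^4\big(\|u-u'\|+\|x-x'\|\big).$$

*Proof.* Run the process with $K=\infty$. At each node, draw the cut and the two scales with a sampler attached to that node. The samplers are independent of each other and, like $U$, are shared by all inputs. Each leaf receives at most one letter, so $Z_s=\Sigma w_s$ is a layout. Equation 3 gives the first bound.

For the second, put $\Delta=\|u-u'\|+\|x-x'\|$ and compare $Z-u$ with $Z'-u'$. Unequal root scales contribute at most $C\Delta$ by Equations 2 and 3. A first disagreement at $v$ contributes at most $18\sigma_v$. By Equation 1 and Lemma 2(a), its conditional probability is at most $CH^3\Delta_v/\sigma_v$, where the local discrepancies $\Delta_v$ sum to at most $\Delta$ on each level. Leaves reached without disagreement contribute at most $\Delta$. ∎

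**One phase.** Drawing the positions of cuts is unstable under insertions. We shall instead draw only hashes of the pieces, and let different branches continue independently. The branches need not agree on any one factorization of $x$, but the hashes make them nearly consistent.

**Lemma 4** *For finite $K$ there is a random reference $z^+(u,x)\in B^{4N}$ such that*

$$\mathbb E\operatorname{err}(z^+(u,x),x)\le\frac{CH^2}{K}\big(\operatorname{err}(u,x)+1\big),\tag{4}$$

$$\mathbb E\|z^+(u,x)-z^+(u',x')\|\le CH^6\big(\|u-u'\|+D_0K\,d(x,x')\big).\tag{5}$$

*Proof.* **Construction.** Draw the root variable $U$, the maps $h_\rho$ for rational $\rho$, and one sampler $S_v$ per internal node. They are independent and shared by all inputs. In the splitting process, define the *observation* at $v$ as

$$O_v=\big(\sigma_{v0},\ \sigma_{v1},\ h_{\sigma_v/K}(w_{v0}),\ h_{\sigma_v/K}(w_{v1})\big).$$

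The *record* $T_v$ lists the root scale and the observations at the strict ancestors of $v$. It determines the scale at $v$, written $\sigma_v(T_v)$. Let $P_v$ be its law given $U$ and the hash maps. The conditional laws below are also taken with these fixed.

We simulate records $\hat T_v$ from the root down. At $v$, apply $S_v$ to the conditional law of $O_v$ given $T_v=\hat T_v$, and append the result to the records of both children. By induction, $\hat T_v$ has law $P_v$. Write $\hat\sigma_v=\sigma_v(\hat T_v)$. For each leaf $s$ put

$$z_s=\mathbb E[\Sigma w_s\mid T_s=\hat T_s],$$

and let $z^+=(z_1,0,z_2,0,\dots,z_N,0,0,\dots,0)\in B^{4N}$.

**Accuracy.** Let $F^\circ$ be the function $F_{\rm root}$ for the reference $z$, with 4 in place of $K$. We first show that

$$\operatorname{err}(z^+,x)\le F^\circ(x).\tag{6}$$

Given $x=w_1\cdots w_N$, place the letters of each $w_s$ in turn in the first free slots from $2s-1$ onwards. They fit in $4N$ slots. The number $q_s$ of earlier letters in slots $\ge2s-1$ satisfies $q_{s+1}=(q_s+|w_s|-2)_+$.

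Call $s$ *regular* if $q_s=0$ and $|w_s|\le1$, and put $o=\sum_s(|w_s|-1)_+$. An irregular $s$ with $|w_s|\le1$ lowers $q$, and an $s$ with $|w_s|\ge2$ raises it by $|w_s|-2$. So there are at most $o$ irregular indices, and they carry at most $2o$ letters. A regular index contributes $\|z_s-\Sigma w_s\|$ to the distance from $z^+$. An irregular one contributes at most $\|z_s\|+|w_s|\le\|z_s-\Sigma w_s\|+2|w_s|$. This proves Equation 6.

Let $\mathcal W_v$ be the set of words that $w_v$ takes with positive probability given $T_v=\hat T_v$. Let $\Delta_v$ be its diameter for $d$, and choose any $y_v\in\mathcal W_v$. At the root, $y_v=x$ and $\Delta_v=0$.

At an internal node, some run of the process produces the children's simulated record. It provides $w=w_0w_1$ with $w\in\mathcal W_v$ and $w_i\in\mathcal W_{vi}$. Thus $d(y_v,y_{v0}y_{v1})\le\Delta_v+\Delta_{v0}+\Delta_{v1}$, and summing over the tree gives

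$$d(x,y_1\cdots y_N)\le2\sum_v\Delta_v.$$

At a leaf we have $\|z_s-\Sigma y_s\|\le\Delta_s$, because $\Sigma$ is 1-Lipschitz for $d$. We also have $K(|y_s|-1)_+\le\hat\sigma_s$. Since $F^\circ$ is 5-Lipschitz,

$$\operatorname{err}(z^+,x)\le11\sum_v\Delta_v+\frac4K\sum_s\hat\sigma_s.$$

The words of $\mathcal W_{vi}$ are factors of $x$ with a common hash at radius $\hat\sigma_v/K$. Given the hash maps, $\hat\sigma_v$ has the law of $\sigma_v$, which does not depend on them. Lemma 1(ii) therefore gives $\mathbb E\Delta_{vi}\le\mathbb E\sigma_v/K$. Equation 3 now yields Equation 4.

**Stability.** By the triangle inequality it suffices to treat two cases:

- $|x|=|x'|$, with $\delta:=\|x-x'\|$;
- $u=u'$ and $x'$ is $x$ with one insertion, with $\delta:=1$.

We prove Equation 5 with $\delta$ in place of $d(x,x')$. Put $\zeta=z-u$ and $\zeta'=z'-u'$. It is enough to bound $\mathbb E\|\zeta-\zeta'\|$.

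Each branch of the simulation has the correct conditional law. By Jensen's inequality and Equation 3, conditionally on $U$, the hash maps and the samplers at $v$ and above,

$$\mathbb E\|\zeta\|_v\le9\hat\sigma_v.\tag{7}$$

With Equation 2, unequal root scales thus contribute at most $C(\|u-u'\|+K\delta)$. From now on fix a value of $U$ for which they agree.

*Step 1: the two splitting processes.* Couple them by Lemma 2, continuing independently below any node where its exceptional event occurs. This coupling does not involve the hash maps. At a node that is still coupled, let $\delta_v$ be the analogue of $\delta$ for the two words there, with $\delta_v=0$ if they are equal. The $\delta_v$ sum to at most $\delta$ on each level.

Say that a coupled node *fails* if the exceptional event occurs there or $O_v\ne O'_v$. By Lemmas 1(i) and 2, given the words and scale at $v$, this has probability at most

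$$C\big(H^3\|u-u'\|_v+(H^3+D_0)K\delta_v\big)/\sigma_v.$$

Let $\mathcal B_v$ be the event that some strict ancestor of $v$ fails. Outside it, $T_v=T'_v$. Conditionally on the hash maps, put $\beta_v=\mathbb E[(\sigma_v+\sigma'_v)1_{\mathcal B_v}]$. Then

$$\sum_T\sigma_v(T)\,|P_v(T)-P'_v(T)|\le\beta_v.\tag{8}$$

By Equation 3, the scales of both processes below a failing node $v$ total at most $18H^2\sigma_v$. Summing over the $H$ levels of internal nodes,

$$\mathbb E\sum_v\beta_v\le CH^6\big(\|u-u'\|+D_0K\delta\big).\tag{9}$$

*Step 2: branches where the simulations separate.* Fix the hash maps. The simulations *separate* at $v$ if their records at $v$ agree but their new observations differ. They share a given record $T$ with probability at most $\min(P_v(T),P'_v(T))$. Moreover, the conditional laws of the observation satisfy

$$\min(P_v(T),P'_v(T))\,\|P(\cdot\mid T)-P'(\cdot\mid T)\|_1\le2\sum_O|P_{v0}(T,O)-P'_{v0}(T,O)|.$$

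Using Equations 1 and 8, and $\sigma_v\le2\sigma_{v0}$, we get

$$\mathbb E[\hat\sigma_v1_{\text{separation at }v}]\le4\beta_{v0}.$$

By Equation 7, the leaves below separations contribute at most $72\sum_v\beta_v$.

*Step 3: leaves with equal records.* In the splitting process, put $\xi_s=\Sigma w_s-u_s$ and $V(T)=\mathbb E[\xi_s1_{T_s=T}]$. If the simulated record is $T$, then $\zeta_s=V(T)/P_s(T)$. Since $\|\xi_s\|\le\sigma_s$, for each common record $T$ we have

$$\min(P_s,P'_s)\,\Big\|\frac V{P_s}-\frac{V'}{P'_s}\Big\|\le\|V-V'\|+\sigma_s(T)\,|P_s-P'_s|.$$

The sum over $T$ is at most $\mathbb E[\|\xi_s-\xi'_s\|1_{\mathcal B_s^c}]+2\beta_s$. The first terms sum over $s$ to at most $\|u-u'\|+\delta$. Together with Step 2 and Equation 9, this proves Equation 5. ∎

**Proof of Proposition 1.** Start from $u^0(x)=0$, whose length is the least power of two that is at least $n$. Its error is at most $n$. Perform $J=\lceil\log n/\ell\rceil$ independent phases

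$$u^{j+1}(x)=z^+(u^j(x),x).$$

The final length is at most $2n\cdot4^J=n^{1+o(1)}$, so $H\le C\log n$ throughout.

Choose $K=\lceil C2^\ell\log^2n\rceil$ so that the factor in Equation 4 is at most $2^{-\ell}$. Then

$$\mathbb E\operatorname{err}(u^J(x),x)\le2^{-\ell J}n+\sum_{j\ge1}2^{-\ell j}\le2.$$

By Equation 5, $\mathbb E\|u^j(x)-u^j(y)\|\le L_j\,d(x,y)$, where $L_0=0$ and $L_{j+1}\le C(L_j+D_0K)\log^6n$. Hence

$$L_J\le(C\log^6n)^JD_0K\le2^{C\ell}.$$

Set $A(x)=Z(u^J(x),x)$, with fresh randomness. For a substitution, the second bound of Lemma 3 gives $\mathbb E\|A(x)-A(y)\|\le CH^4(L_J+1)\|x-y\|$. For an insertion or deletion, its first bound gives $\mathbb E\|A(x)-A(y)\|\le L_J+216$. ∎

### 3.4 Developments: two obstructions

We identify $[0,1]$ with a segment of $\mathcal X$ and consider any rule of finite distortion $D$. Note that $D\ge1$.

**Lemma 5** *If $0\le\lambda\le1$, then $D\ge c\min(n,1/\lambda)^{1/p}$.*

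*Proof.* Put $L=\lfloor\min(n-1,1/\lambda)\rfloor$ and consider the series

$$x=0^L1,\qquad y=01^L,\qquad x'=1^L0,\qquad y'=10^L.$$

Each of the pairs $(x,y)$, $(x,y')$, $(x',y)$, $(x',y')$ has $W^p\le2$. Indeed, either the two series differ in two positions, or they match exactly along a path with $2L-2$ non-diagonal steps.

After dilatation, $y$ is nondecreasing and $y'$ is nonincreasing. So either every slot shows a 1 in one of them, or every slot shows a 0 in one of them. In the first case, each of the $L$ zeros of $x$ is matched with a 1 of $y$ or $y'$. In the second, each of the $L$ ones of $x'$ is matched with a 0. The four costs therefore always sum to at least $L^{1/p}$, and $4\cdot2^{1/p}D\ge L^{1/p}$. ∎

The second obstruction relates sensitivity to noise and surface area, an idea familiar from randomized rounding [15]. We use the slicing theorem for functions of bounded variation, together with the area formula [17, Section 3.11].

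**Slicing.** *Let $f$ take finitely many values on $(0,1)^m$, with level sets of finite perimeter. Let $\Gamma$ be its jump set, with unit normal $\nu$ and one-sided values $f^\pm$. Fix $\xi\ne0$. On almost every line parallel to $\xi$, the function $f$ agrees almost everywhere with a step function. Its jumps are the points of $\Gamma$ on that line, with values $f^\pm$. For symmetric $\varphi\ge0$ vanishing on the diagonal,*

$$\|\xi\|_2\int_{\xi^\perp}\sum_{\text{jumps on }y+\mathbb R\xi}\varphi(f^-,f^+)\,dy=\int_\Gamma\varphi(f^-,f^+)\,|\langle\nu,\xi\rangle|,\tag{10}$$

*where the last integral is with respect to $(m-1)$-dimensional Hausdorff measure.*

By dominated convergence over lines, both sides also equal

$$\lim_{\eta\downarrow0}\eta^{-1}\int\varphi(f(t),f(t+\eta\xi))\,dt,$$

the integral being over the $t$ for which both points lie in the cube.

**Lemma 6** *If $\lambda>0$, then for every integer $1\le q\le n$,*

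$$D\ge c\min\big\{(q/\lambda)^{1/p},\ (n/q)^{1-1/p}/\log n\big\}.$$

*Proof.* Put $r=\lceil\log n\rceil$ and $m=\lfloor(n-1)/(9q(r+1))\rfloor$. If $m=0$, the claim follows from $D\ge1$. We may thus assume $m\ge cn/(q\log n)$, and also $D\le(q/\lambda)^{1/p}/72$.

**The series.** For $a\in\{4,5,6\}$ and $\theta\in[0,1]$, a *tooth* of height $a$ is

$$\tfrac16\,(0,\ 1-\theta,\ 2-\theta,\ \dots,\ a-\theta,\ a,\ \theta a).$$

Its first entry is its *foot*, and its next-to-last entry is its *peak*. Frame number $k$, for $0\le k<mq$, is a tooth of height 6 followed by $r$ teeth of height 4 or 5 that spell $k$ in binary. Group the frames into $m$ consecutive blocks of $q$ frames.

For $t\in[0,1]^m$, let $x(t)$ consist of these frames, with $\theta=t_j$ throughout block $j$, followed by a final foot 0. Its length is at most $n$ and does not depend on $t$. We have

$$\|x(t)-x(t')\|_\infty\le\|t-t'\|_\infty,\qquad W(x(t),x(t'))\le n^{1/p}\|t-t'\|_\infty.\tag{11}$$

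The *anchor* of a frame is the index of the entry $(3-\theta)/6$ in its first tooth. Two dilatations $\tau,\tau'$ *move* an anchor $i$ if $\min\tau^{-1}(i)\ne\min\tau'^{-1}(i)$. Let $\mu_j(\tau,\tau')\in[0,1]$ be the proportion of moved anchors in block $j$. It is a pseudometric. Put

$$\varphi=\Big(\sum_j\mu_j\Big)^{1/p},\qquad f(t)=\tau_{x(t)}.$$

**Moving anchors is expensive.** Take the path induced by $\tau,\tau'$, and compare $x(t)$ with itself, measuring values in units of $1/6$. We refer to the two coordinates of a cell as its row and column. Call a cell *bad* if its two values differ by at least $1/2$. Suppose no bad cell has its row in a given frame or at the foot that follows it. We claim that the anchor of this frame is not moved.

Consider the rows from the foot of one of its teeth, of height $a$, to the next foot. Their values rise from 0 to $a$ and fall back to 0. The matched columns form an interval $I$ whose end values are below $1/2$ and whose maximum is within $1/2$ of $a$. So $I$ contains a peak. It cannot contain two, because the foot between them would force the row values to be high, then low, then high. Its only peak thus has height $a$.

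The intervals of successive teeth overlap, and only at values below $1/2$. Their peaks are therefore consecutive. Since the sequence of heights identifies a frame, the frame is matched with itself, tooth by tooth.

In the first tooth, take a row of value $2-\theta$ or $3-\theta$. A column matched with it has value in $(1/2,7/2)$. This column cannot precede the foot, where the values in $I$ are below $1/2$. It cannot follow the peak, since the later row of value 6 would then lie in a bad cell. So it is on the rising part, where the only close value is that of the row itself. The path therefore enters the anchor by a diagonal step on the main diagonal, which proves the claim.

Each row is used by at most two frames, so there are at least $q\varphi^p/2$ bad cells. Return to the original units. If $\|t-t'\|_\infty\le1/24$, each bad cell has error at least $1/24$ on the pair $(x(t),x(t'))$. The cost on that pair is then at least $q^{1/p}\varphi/48$. By Equation 11,

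$$\mathbb E\varphi(f(t),f(t'))\le48D(n/q)^{1/p}\|t-t'\|_\infty.\tag{12}$$

**Anchors must move.** Block $j$, with the foot that follows it, has the form $0V00$ at $t_j=0$ and $00V0$ at $t_j=1$, for the same sequence $V$. These match exactly with two non-diagonal steps. Let $t^*$ be $t$ with $t_j$ replaced by $1-t_j$. There is thus $t_0\in(0,1/4)$ such that $W(x(t),x(t^*))\le3\lambda^{1/p}$ whenever $t_j<t_0$.

For this pair, each unmoved anchor of block $j$ gives a cell with error at least $1/12$. The induced cost is at least $q^{1/p}(1-\mu_j)/12$, so our assumption on $D$ gives

$$\mathbb E\mu_j(f(t),f(t^*))\ge1-36D(\lambda/q)^{1/p}\ge\tfrac12.\tag{13}$$

**The walls.** Distinct dilatations induce a non-diagonal step, so their path costs at least $\lambda^{1/p}$. Equation 11 gives

$$\Pr[f(t)\ne f(t')]\le D(n/\lambda)^{1/p}\|t-t'\|_\infty.$$

By Fubini's theorem and Fatou's lemma, almost surely the indicator of each level set of $f$ has, in each coordinate direction, difference quotients bounded in $L^1$ along a subsequence. These finitely many sets therefore have finite perimeter, and Equation 10 applies.

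Use it first in the $j$-th coordinate direction. The triangle inequality for $\mu_j$ along lines, together with Equation 13, gives $\mathbb E\int_\Gamma\mu_j|\nu_j|\ge1/2$. Because $p\le2$ and $\mu_j\le1$,

$$\sum_j\mu_j|\nu_j|\le\Big(\sum_j\mu_j^2\Big)^{1/2}\le\Big(\sum_j\mu_j^p\Big)^{1/p}\le\varphi.$$

Hence $\mathbb E\int_\Gamma\varphi\ge m/2$.

Use it next in a direction $\xi\in\{-1,1\}^m$. Equation 12 and Fatou's lemma give

$$\mathbb E\int_\Gamma\varphi\,|\langle\nu,\xi\rangle|\le48D(n/q)^{1/p}.$$

By Khintchine's inequality, the average of $|\langle\nu,\xi\rangle|$ over $\xi$ is at least $1/2$. Thus $m/4\le48D(n/q)^{1/p}$, which proves the lemma. ∎

### 3.5 Conclusion of the demonstration

Put $\kappa_0=\lambda^{1/p}n^{1-1/p}$. Then $\lambda\le\kappa_0\le n$ and

$$(\kappa_0/\lambda)^{1/p}=(n/\kappa_0)^{1-1/p}=(n/\lambda)^{(p-1)/p^2}.$$

**Property 1.** Apply Proposition 1 with $\kappa=\max(1,\kappa_0)$, so that $(\kappa/\lambda)^{1/p}=G$ and $(n/\kappa)^{1-1/p}\le G$. Let $Q_x$ be the set of slots occupied in $A(x)$, and define

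$$\tau_x(s)=\max\big(1,\ |Q_x\cap[1,s]|\big).$$

Let $\Phi(x)$ be the following array of $2N$ entries. The first $N$ carry the elements of $x$, as vectors of $\mathcal H$, at the slots of $Q_x$, and zero elsewhere. The last $N$ are $(\lambda+4)^{1/p}1_{Q_x}$. Let $R(x,y)$ be the $\ell_p$ distance between $\Phi(x)$ and $\Phi(y)$.

Every cell of the induced path occurs at a slot of $Q_x\cup Q_y$, and contributes at most 4 to the sum in Definition 1. The number of non-diagonal steps is the size of the symmetric difference of $Q_x\setminus\{\min Q_x\}$ and $Q_y\setminus\{\min Q_y\}$, which is at most $|Q_x\triangle Q_y|$. Since $\lambda+5\le6\kappa$,

$$\operatorname{cost}(x,y)\le R(x,y)\le(6Y)^{1/p},\qquad Y:=\kappa\|A(x)-A(y)\|.\tag{14}$$

Take an optimal path for $(x,y)$, of cost $W$, with $k\le W^p/\lambda$ non-diagonal steps. Its first cell and the cells entered diagonally form an increasing matching that leaves $k$ elements unmatched. Let $x'$ be $x$ with each matched element replaced by its partner.

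We have $d(x',y)\le k$, so Jensen's inequality gives

$$\mathbb ER(x',y)\le(6D_1\kappa k)^{1/p}\le6D_1GW.$$

For the pair $(x,x')$, Hölder's inequality gives $\mathbb EY\le D_1\sum_i\|x_i-x'_i\|\le D_1n^{1-1/p}W$. If $Q_x=Q_{x'}$, then $R(x,x')\le W$. Otherwise $Y\ge\kappa$, and so $R(x,x')\le6\kappa^{1/p-1}Y$. Consequently

$$\mathbb ER(x,x')\le W+6D_1(n/\kappa)^{1-1/p}W.$$

The triangle inequality for $R$ yields $\mathbb ER(x,y)\le13D_1GW$. This proves Property 1 with $D=13D_1G$.

**Property 2.** If $\kappa_0<1$, then $G=\lambda^{-1/p}$, and Lemma 5 suffices because $1/n\le\lambda<1$. If $\kappa_0\ge1$, then $G=(n/\lambda)^{(p-1)/p^2}$, and we apply Lemma 6 with $q=\lceil\kappa_0\rceil$.

**Property 3.** Define the geometric mean

$$k^*(x,y)=\exp\big(-\gamma\,\mathbb ER(x,y)\big).$$

Squared Hilbert distances are conditionally negative definite. Among nonnegative kernels vanishing on the diagonal, this property is preserved by sums, expectations and powers in $(0,1]$ [18, Chapter 3]. As $1\le p\le2$, it holds for $R^p$, for $R$ and for $\mathbb ER$. By Schoenberg's theorem, $k^*$ is p.d. for every $\gamma>0$, and hence infinitely divisible.

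The two bounds follow from $W\le\mathbb ER\le DW$. Since $\lambda>0$, $W$ vanishes only on the diagonal, so $k^*$ is a radial basis kernel. ∎

## 4 Comparison with the one-sided mean kernel

The dilatations of [1] form a warping rule that depends only on lengths. Take an alternating binary series of length $n-1$, and double either its first or its last element. The two results have $W^p\le2\lambda$ and differ in $n-2$ positions. Any rule that ignores the values thus has distortion at least $((n-2)/(2\lambda))^{1/p}$. Table 1 shows the case $\lambda=1$.

| Cost | Rules that ignore the values | Best rule |
|---|---|---|
| $p=1$ | at least $cn$ | $n^{o(1)}$ |
| $p=3/2$ | at least $cn^{2/3}$ | $n^{2/9+o(1)}$ |
| $p=2$ | at least $cn^{1/2}$ | $n^{1/4+o(1)}$ |

*Table 1: Distortion with respect to penalized DTW, for $\lambda=1$.*

The Gaussian kernel of [1] averages squared costs, whereas we average the costs themselves. This change is necessary. Suppose $p>1$, $\lambda>0$ and $\mathbb E\operatorname{cost}^p\le D^pW^p$ for some finite $D$. For series of equal length this gives

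$$\Pr[\tau_x\ne\tau_y]\le\frac{D^p}{\lambda}\sum_i\|x_i-y_i\|^p.$$

Cutting the segment from $x$ to $y$ into $k$ equal parts multiplies the bound by $k^{1-p}$, so the probability is zero. Under that criterion a rule cannot use the values at all.

The subpolynomial factor in Property 1 cannot be removed in general. Take $p=\lambda=1$ and binary series, for which $W$ is within constant factors of the usual edit distance. Given any rule, define $\Phi$ as above, with $Q_x$ the set of first slots of the elements of $x$. Then $\operatorname{cost}\le R\le6\operatorname{cost}$, so the rule embeds edit distance into $\ell_1$ with distortion $O(D)$. The recent preprint [10] proves that such embeddings need distortion $2^{c\ell}$ for large $n$. Theorem 1 does not rely on that result.

## 5 Conclusion

The principle behind the one-sided mean kernel, one random dilatation per series, can produce truly elastic alignments once the dilatation depends on the values. For bounded series, $1\le p\le2$ and $1/n\le\lambda\le n$, we have determined its best expected distortion up to a subpolynomial factor. With absolute costs and $\lambda\ge1$ the loss is subpolynomial. With Euclidean costs, the conflict between noise and warping forces a loss of $(n/\lambda)^{1/4}n^{o(1)}$.

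For $\lambda<1/n$, and in particular for unpenalized DTW, Lemma 5 gives the lower bound $cn^{1/p}$, but we have not proved a matching upper bound. Our optimality statement concerns warping rules, not all p.d. kernels. The guarantees are asymptotic, and we make no claim about running time or accuracy on real data.
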